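# Episodic learning: The price of statistical robustness for every policy class

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that knows nothing about the range or tails of its rewards cannot have logarithmic regret, but it can come arbitrarily close. We determine the corresponding barrier in contextual bandits and episodic Markov decision processes, for every policy class with finitely many actions. There are exactly three possibilities. In the first, regret $f(n)\log n$ is achievable for any $f\to\infty$, simultaneously for all rewards with a bounded moment of order greater than one. In the second, robustness has a polynomial price. An algorithm whose regret exponent is $\alpha$ on bounded rewards has $\alpha\ge 1/2$, and its exponent is at least $\max\{\alpha,\,1-\alpha(p-1)\}$ on rewards with bounded $p$-th moment. One distribution oblivious algorithm attains these exponents for all $p\in(1,2]$ at once. In the third, sublinear regret is possible, but no sublinear rate can be guaranteed. Two combinatorial properties of the policy class decide which case occurs. All lower bounds hold on fixed instances, even when the constants in the regret bound may depend arbitrarily on the instance.

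## 1 Introduction

In episodic learning, an agent repeatedly observes states, chooses actions and collects rewards in an unknown environment. Its *regret* after $n$ episodes compares its total reward with that of the best policy in a given class. The multi-armed bandit (MAB) is the case of one state and one decision per episode.

Most regret guarantees rely on a known bound on the range or on a moment of the rewards. Ashutosh, Nair, Kagrecha and Jagannathan [1] asked what remains possible for MABs without such a bound. They showed that $O(\log n)$ regret on every instance is then impossible, whereas $O(f(n)\log n)$ is possible for every slowly diverging $f$. They closed by asking for the barriers to statistically robust learning in richer settings, including Markov decision processes (MDPs).

In these settings the answer must depend on the policy class, and one might expect as many answers as there are classes. We show that there are only three.

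**Our contributions:** We classify all policy classes by the regret rates that can be guaranteed on every instance. The trees in the table are defined in Section 2. The entry $\omega(\log n)$ means that every $f(n)\log n$ with $f\uparrow\infty$ is achievable and $\log n$ is not. The polynomial entries are exact up to a factor $\log^4 n$.

| Type | Policy class | Known range | Unknown range | Bounded $p$-th moment, $1<p\le2$ |
|---|---|---|---|---|
| I | finite | $\log n$ | $\omega(\log n)$ | $\omega(\log n)$ |
| I | infinite, no infinite Littlestone tree | $\omega(\log n)$ | $\omega(\log n)$ | $\omega(\log n)$ |
| II | infinite Littlestone tree, no infinite VCL tree | $\sqrt n$ | $\sqrt n$ | $n^{1/p}$ |
| III | infinite VCL tree | no sublinear rate | no sublinear rate | no sublinear rate |

The MAB of [1] belongs to the first row. For type I, one algorithm attains $f(n)\log n$ in all columns and for all $p$. This type includes classes whose worst-case regret is linear.

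For type II, which includes threshold and linear policies, no algorithm attains all the entries at once, and we find the exact frontier of exponents. For example, regret $\tilde O(n^{2/3})$ is achievable when the moment of order $3/2$ is bounded. But an algorithm with regret $\tilde O(\sqrt n)$ on every bounded instance has exponent at least $3/4$ on that moment class.

The proofs do not use the Markov property. They cover general episodic environments, with unknown dynamics and bandit feedback.

**Related literature:** For MABs, Hadiji and Stoltz [2] and Genalti and Metelli [3] establish sharp trade-offs between instance-dependent and worst-case regret when the range or the moment parameters are unknown. Our frontier ends with a hidden-outlier argument of their kind. The difference is that neither of our two guarantees is a worst-case one. In a MAB there is no polynomial conflict between such guarantees, by [1]. The $\omega(\log n)$ barrier also appears in Lipschitz bandits, where Kleinberg and Slivkins [4] prove a dichotomy, and in Markovian bandits measured against the best single arm [5].

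The trees we use come from the theory of universal learning of Bousquet, Hanneke, Moran, van Handel and Yehudayoff [6], whose supervised learners we use as black boxes. Hanneke and Moran [7] classify the universal rates of agnostic binary classification, and theirs is the closest classification to ours. These works concern fully observed, bounded losses, so they involve neither a cost of exploration nor a trade-off between tail classes. Feeding exploration data to a learner with error about $N^{-1/2}$ would give regret only about $n^{2/3}$. Blanchard, Hanneke and Jaillet [8] study universal consistency of contextual bandits, without rates. For contextual bandits with bounded rewards, $\tilde O(\sqrt n)$ regret is known for finite classes and VC classes [9, 10, 11].

Our algorithms adapt several known ideas:

- importance weighting of uniformly random trajectories [12];
- running a learner on guessed labels [13, 14];
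- exploration distributions with low regret and low variance [10, 11];
- the Prod update [15];
- truncated means and medians of means [16, 1].

Section 2 sets up the model. Section 3 states the lower bounds, Section 4 gives the algorithms, and Section 5 gives examples. The proofs are in the appendices.

## 2 Model and Preliminaries

### 2.1 Preliminaries

Let $\mathcal X$ be a Polish space of states and $[K]$ a finite set of actions. A *policy* is a universally measurable map $\pi:\mathcal X\to[K]$. A *policy class* is a family $\Pi=\{\pi_\theta\}$ of at least two policies, where $\theta$ ranges over a Polish space and $(\theta,x)\mapsto\pi_\theta(x)$ is Borel. For $S\subseteq[K]$, let
$$\Pi_S=\{x\mapsto \mathbf 1\{\pi(x)\in S\}:\ \pi\in\Pi\},\qquad \Pi_a=\Pi_{\{a\}}.$$

A *labeling* for $\Pi_S$ is the restriction of a member of $\Pi_S$ to a finite set of states. A nonempty family $\mathcal T$ of labelings is *$k$-branching* if every $\varphi\in\mathcal T$ has $k$ states outside its domain such that all $2^k$ extensions of $\varphi$ to these states lie in $\mathcal T$.

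**Definition 1.** The class $\Pi$ has an *infinite Littlestone tree* if some $\Pi_a$ has a $1$-branching family. It has an *infinite VCL tree* if some $\Pi_a$ has a family that is $k$-branching for every $k$. It is of *type I* if it has no infinite Littlestone tree, of *type III* if it has an infinite VCL tree, and of *type II* otherwise.

For each binary class $\Pi_a$, these are the notions of [6]. A branching family generates a tree by recursion. Conversely, the labelings along the finite paths of a tree, with their restrictions, form a branching family.

We use the following result.

**Fact 1** ([6, Sections 3–5]). *Let $\mathcal H$ be a Borel-parametrized class of binary functions on $\mathcal X$. Call $(\mu,g)$ realizable if $\mu$ is a distribution on $\mathcal X$ and $\inf_{h\in\mathcal H}\mu(h\ne g)=0$. A learning rule receives $m$ independent points from $\mu$, labeled by $g$, and returns a function $\hat g_m$.*

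1. *If $\mathcal H$ has no infinite Littlestone tree, some universally measurable rule satisfies $\mathbb P\big(\mu(\hat g_m\ne g)=0\big)\to1$ for every realizable pair.*
2. *If $\mathcal H$ has no infinite VCL tree, some universally measurable rule satisfies $\mathbb E\,\mu(\hat g_m\ne g)\le C_{\mu,g}/m$ for every realizable pair and every $m$.*

Given states labeled by actions, we apply such a rule to each $\Pi_a$. We then return the policy that picks the first action predicted to have label $1$, or action $1$ if there is none. We call this combined rule $\mathsf{Learn}$.

### 2.2 Problem formulation

Fix an episode length $H\ge1$. An episode produces a trajectory $z=(x_1,a_1,\dots,x_H,a_H)$ and a total reward $Y$. An *instance* $\nu$ consists of Borel kernels that give the law of each $x_h$ given the earlier states and actions of the episode, and the law $\nu_z$ of $Y$ given $z$. The environment is reset after each episode.

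This model includes contextual bandits ($H=1$), episodic MDPs, and partially observed MDPs in which $x_h$ is the observation. We consider the following classes of instances.

- $\mathcal B_1$: every $\nu_z$ is supported in $[-1,1]$.
- $\mathcal B$: all $\nu_z$ are supported in one bounded interval, which may depend on $\nu$.
- $\mathcal G_p$, for $1\le p\le2$: $\sup_z\int|y|^p\,d\nu_z(y)<\infty$.
- $\mathcal G=\bigcup_{p>1}\mathcal G_p$.

An algorithm knows $\Pi$ and $H$, and observes only its own trajectories and rewards. It may randomize, and it need not follow policies from $\Pi$. Let $V(\pi)$ be the expected reward of an episode played with $\pi$, and let $V^*=\sup_{\pi\in\Pi}V(\pi)$. The regret is
$$R_n(\nu)=nV^*-\mathbb E\sum_{t=1}^nY_t .$$
We assume neither that the supremum is attained nor that $\Pi$ contains a globally optimal policy.

An algorithm *achieves* a rate $r:\mathbb N\to(0,\infty)$ over a class $\mathcal M$ if
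$$\sup_n R_n(\nu)/r(n)<\infty\qquad\text{for every }\nu\in\mathcal M.$$
As a rate, $\log n$ stands for $\log(n+1)$. We write $r=\Omega(s)$ when $\liminf_n r(n)/s(n)>0$.

## 3 Impossibility results for statistically robust algorithms

**Theorem 1.** *For every policy class $\Pi$ and every $H\ge1$, the following hold.*

*(a) The rate $\log n$ is not achievable over $\mathcal B$.*

*(b) If $\Pi$ is infinite, then $\log n$ is not achievable over $\mathcal B_1$, and every rate achievable over $\mathcal G_1$ is $\Omega(n)$.*

*(c) If $\Pi$ has an infinite Littlestone tree, then every rate achievable over $\mathcal B_1$ is $\Omega(\sqrt n)$. Moreover, if one algorithm achieves $u$ over $\mathcal B$ and $v$ over $\mathcal G_p$, where $1<p\le2$, then*
$$v(n)\,u(n)^{p-1}=\Omega(n).\tag{1}$$

*(d) If $\Pi$ has an infinite VCL tree, then every rate achievable over $\mathcal B_1$ is $\Omega(n)$.*

Part (a) follows directly from [1]. Taking $u=v$ in (1) shows that every rate achievable over $\mathcal G_p$ is $\Omega(n^{1/p})$.

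The proof is in Appendix A. Its main step is a uniform boundedness principle. Suppose a regret bound holds on each instance with some constant. Then there is a single instance to which we can add rare states, with arbitrary admissible rewards, while keeping one common constant. A Littlestone tree lets us place a two-armed bandit at such a state. Instance-wise guarantees for $\Pi$ therefore imply worst-case guarantees for that bandit.

The hard instances are contextual bandits, in which only the first action affects the reward. Thus the theorem also holds if the environment is known to be an MDP.

For finite $\Pi$, UCB with the policies as arms achieves $\log n$ over $\mathcal B_1$ [17]. By part (b), knowing the range gives logarithmic regret exactly for finite classes. Part (b) also explains why we require a moment of order strictly greater than one.

## 4 Statistically robust algorithms

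Both algorithms below are anytime and distribution oblivious. They use no information about the dynamics, the range, the order $p$ or the moment bound.

Epoch $\ell\ge1$ consists of the episodes $2^\ell\le t<2^{\ell+1}$. In a *uniform episode*, all actions are independent and uniform on $[K]$. Such an episode supplies one *sample state*, namely $x_h$ for an independent uniform $h\in[H]$. We write
$$\chi_\pi(z)=\mathbf 1\{\pi(x_h)=a_h\text{ for all }h\}.$$

### 4.1 Robust voting algorithm for classes of type I

Nearly logarithmic regret leaves too few samples to distinguish an optimal policy from one that is only slightly worse. R-Vote avoids that comparison. It looks for clusters of policies that recur across independent batches, and uses a vote to remove the small errors within each cluster.

> **Algorithm 1: R-Vote.** Input: a nondecreasing positive function $f\to\infty$. Use $\mathsf{Learn}$ from Fact 1(1). In epoch $\ell$:
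>
> 1. Play $\min\{2^\ell,\lceil f(2^\ell)\rceil\}$ uniform episodes. Split all uniform episodes so far into three parts of equal size $N$, ignoring the remainder. Set $M=\min\{\ell,\lfloor (N/\ell)^{1/5}\rfloor\}$ and $b=\ell M$.
> 2. From the first part, form $b$ disjoint batches of $M$ sample states. For each batch, each $m\le M$ and each $y\in[K]^m$, run $\mathsf{Learn}$ on the first $m$ states with labels $y$. The outputs, counted with multiplicity, are the *proposals of level $m$*.
> 3. The *cluster* of a proposal consists of the proposals of the same level that disagree with it on at most a fraction $1/M$ of the sample states in the second part. For each cluster with at least $b/2$ members, its pointwise plurality vote is a *candidate* of that level.
> 4. For each candidate $\pi$, let $\hat V(\pi)$ be the average of $K^H\chi_\pi(z)\,Y\mathbf 1\{|Y|\le M\}$ over the third part.
> 5. Choose a level $m$ and a candidate $\pi$ of that level to maximize $\hat V(\pi)-m/\log M$. Follow $\pi$ for the rest of the epoch.
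>
> If $M<3$ or there is no candidate, follow any fixed policy instead.

**Theorem 2.** *If $\Pi$ is of type I, then R-Vote achieves the rate $f(n)\log n$ over $\mathcal G$.*

The proof is in Appendix C. By Theorem 1(c), no class of another type admits subpolynomial regret on every instance, even with a known range. Hence consistency over $\mathcal B_1$ already implies that nearly logarithmic regret is achievable over all of $\mathcal G$.

### 4.2 Robust design algorithm for classes of type II

R-Design first replaces $\Pi$ by a finite set $F$. It then explores each policy of $F$ in inverse proportion to its estimated gap. It never eliminates a policy, so it needs no confidence widths. For a distribution $Q$ on $F$, write $Q[z]=\sum_\pi Q(\pi)\chi_\pi(z)$.

> **Algorithm 2: R-Design.** Input: $\alpha\in[1/2,1)$. Use $\mathsf{Learn}$ from Fact 1(2). In epoch $\ell$, discard all earlier data, set $A=\lceil2^{\alpha\ell}\rceil$, and run the following until the epoch ends.
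>
> **Cover.** Let $F_0$ contain one constant policy. For $i=1,\dots,\lceil\ell/2\rceil$, collect $\ell$ fresh batches of $2^i$ sample states. On each batch, run $\mathsf{Learn}$ with every label vector that differs from the actions of some policy in $F_{i-1}$ in at most $\ell$ positions. Let $F_i$ be the set of outputs. Call the last set $F$.
>
> Set $L=\lceil\log|F|\rceil+2\ell$ and $G_1\equiv0$ on $F$. In phase $j=1,2,\dots$, set $\gamma=2^{-j}$ and $c=\min\{1,G_j\}$, and do the following.
>
> 1. **Design.** Let $Q_1$ be uniform on $F$. For $t=1,\dots,L/\gamma$, play a uniform episode $z_t$ and set
> $$s_t(\pi)=\frac{\gamma\,\chi_\pi(z_t)}{\gamma+Q_t[z_t]},\qquad Q_{t+1}(\pi)\propto Q_t(\pi)\Big(1+\frac{s_t(\pi)-c(\pi)}2\Big).$$
> Let $Q$ be the average of $Q_1,\dots,Q_{L/\gamma}$.
> 2. **Play.** Play $9L$ blocks of $A/\gamma$ episodes. Each episode is uniform with probability $\gamma$, and otherwise follows a policy drawn from $Q$.
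> 3. **Estimate.** Let $w(z)=\gamma+(1-\gamma)K^HQ[z]$. Let $\hat V(\pi)$ be a median of the block averages of $K^H\chi_\pi(z)Y/w(z)$. Set $G_{j+1}(\pi)=\max_F\hat V-\hat V(\pi)$.

**Theorem 3.** *Suppose $\Pi$ has no infinite VCL tree. For every $p\in(1,2]$ and every $\nu\in\mathcal G_p$, there is $C<\infty$ such that R-Design satisfies*
$$R_n(\nu)\le C\big(n^\alpha\log^4n+n^{1-\alpha(p-1)}\big)\qquad\text{for all }n\ge2.$$

The proof is in Appendix D. For a given algorithm, let $e(\mathcal M)$ be the infimum of the $\beta>0$ for which it achieves $n^\beta$ over $\mathcal M$.

**Corollary 1.** *Let $\Pi$ be of type II. For every algorithm, $\alpha:=e(\mathcal B)$ is at least $1/2$, and*
$$e(\mathcal G_p)\ge\max\{\alpha,\ 1-\alpha(p-1)\}\qquad\text{for all }p\in(1,2].$$
*Conversely, for each $\alpha\in[1/2,1)$, R-Design has $e(\mathcal B)=\alpha$ and attains equality for all $p$ simultaneously.*

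*Proof.* The inequalities follow from Theorem 1(c) and $\mathcal B_1\subset\mathcal B\subset\mathcal G_p$. Theorem 3 gives the upper bounds. For R-Design, $e(\mathcal B)<\alpha$ would contradict the displayed inequality at any $p<1/\alpha$. ∎

Three consequences for type II are worth noting.

- Ignorance of the range, or of a variance bound, costs nothing in the exponent: take $\alpha=1/2$.
- Ignorance of $p$ is costly. The optimal exponent $1/p$ forces $\alpha=1/p$, so no algorithm is optimal for two different $p\in(1,2]$.
- No rate $n^\beta$ with $\beta<1$ is achievable over all of $\mathcal G$.

For type III, only the following guarantee remains. It is proved in Appendix B.

**Proposition 1.** *There is an algorithm with $\limsup_nR_n(\nu)/n\le0$ for every $\Pi$ and every $\nu\in\mathcal G$.*

## 5 Examples

**Monotone policies on $\mathbb N^k$ are of type I.** Such policies arise in the control of $k$ queues. The class of nondecreasing maps $\mathbb N^k\to[K]$ is countable by Dickson's lemma, and it is compact in the product topology. By compactness, an infinite Littlestone tree would produce uncountably many members. Hence R-Vote has nearly logarithmic regret on every instance in $\mathcal G$. For $k\ge2$ the class shatters arbitrarily large antichains, so its worst-case regret is linear.

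**Thresholds and linear policies on $\mathbb R^k$ are of type II.** Consider the policies that choose the action with the largest affine score. Repeated bisection along a line gives an infinite Littlestone tree. Each $\Pi_a$ has finite VC dimension, which excludes an infinite VCL tree.

**Monotone policies on $\mathbb Z^2$ are of type III.** Every finite subset of the infinite antichain $\{(i,-i):i\in\mathbb Z\}$ is shattered.

## 6 Concluding remarks

The nearly free robustness found in [1] extends exactly to the policy classes with no infinite Littlestone tree. For every other class, robustness has a polynomial price or no sublinear rate exists.

Our results are statistical. The algorithms are not computationally efficient, and the constants depend on the instance and grow exponentially with $H$. For type II, we determine the exponents but leave a gap of $\log^4n$. Closing that gap, and treating infinite action sets or episodes of unbounded length, remain open.

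## Appendix A: Proof of Theorem 1 – Impossibility results

Fix an algorithm throughout this appendix.

### A.1 A uniform boundedness principle

Fix $S\subseteq[K]$ and a family $\mathcal T$ of labelings for $\Pi_S$. A *simple instance* consists of:

- a labeling $\varphi\in\mathcal T$;
- a probability distribution on the domain of $\varphi$;
- for each $x$ in that domain, a finitely supported law $\lambda_x$, with mean in $[0,1]$ if $\varphi(x)=1$ and in $[-1,0]$ if $\varphi(x)=0$.

The first state is drawn from the given distribution and is repeated throughout the episode. The reward has law $\lambda_{x_1}$ if $a_1\in S$, and is zero otherwise.

Some policy in $\Pi$ realizes $\varphi$, and that policy is globally optimal. So $R_n$ is the expected sum, over $n$ episodes, of
$$|\operatorname{mean}(\lambda_{x_1})|\cdot\mathbf 1\big\{\mathbf 1\{a_1\in S\}\ne\varphi(x_1)\big\}\in[0,1].\tag{2}$$

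We always start from a *trivial instance*. It has a nonempty labeling in $\mathcal T$, zero rewards, and all its mass on one state $x_0$.

Let $\mathcal L$ be a family of laws. An *$\mathcal L$-extension* of a simple instance extends its labeling within $\mathcal T$, gives the new states laws from $\mathcal L$, and moves some mass from $x_0$ to the new states. Everything else is unchanged. The *size* of the extension is the mass moved. We allow the extension that changes nothing.

A chain of extensions has a limit instance with countable support. Formula (2) still holds for the limit, because policies realizing the successive labelings approach the globally optimal value.

If $\nu'$ is an extension of $\nu$, or a limit of extensions, with total size at most $\delta$, then
$$|R_n(\nu')-R_n(\nu)|\le n^2\delta.\tag{3}$$
Indeed, the two interactions can be coupled to agree for $n$ episodes with probability at least $1-n\delta$, and the sum of (2) lies in $[0,n]$.

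**Lemma 1.** *Let $\nu$ be a simple instance, and let $\delta>0$ be at most the mass of $x_0$. Suppose $\sup_nR_n/r(n)<\infty$ on every limit of a chain of $\mathcal L$-extensions of $\nu$. Then there are $\delta'>0$, $C<\infty$ and an $\mathcal L$-extension $\nu'$ of $\nu$ of size at most $\delta-\delta'$ such that*
$$R_n(\nu'')\le Cr(n)$$
*for all $n$ and all $\mathcal L$-extensions $\nu''$ of $\nu'$ of size less than $\delta'$.*

*Proof.* Suppose not. Set $\nu_0=\nu$ and $\delta_0=\delta$. The conclusion fails for $(\nu_{j-1},\delta_{j-1})$ with $C=j$. So there are $n_j$ and an extension $\nu_j$ of $\nu_{j-1}$, of some size $\sigma_j<\delta_{j-1}$, with $R_{n_j}(\nu_j)>j\,r(n_j)$. Set
$$\delta_j=\min\{\delta_{j-1}-\sigma_j,\ r(n_j)/n_j^2\}$$
and continue. Then $\sum_{i>j}\sigma_i\le\delta_j$. By (3), the limit instance has $R_{n_j}\ge(j-1)r(n_j)$ for every $j$, a contradiction. ∎

Let $\mathcal L_\infty$ be the finitely supported laws on $[-1,1]$. Let $\mathcal L_p\supset\mathcal L_\infty$ be the finitely supported laws with $p$-th absolute moment at most $5$.

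Limits of $\mathcal L_p$-extensions lie in $\mathcal G_p$. Limits of $\mathcal L_\infty$-extensions of any simple instance lie in $\mathcal B$. Those of the trivial instance lie in $\mathcal B_1$.

### A.2 Adding one state

Suppose both extensions of a labeling to a new state $x$ are realized in $\Pi_S$. Give $x$ mass $q>0$, and let $\nu_-$ and $\nu_+$ give it laws with means $-\Delta$ and $\Delta$ respectively.

Let $T$ count the episodes among the first $n$ with $x_1=x$. Let $N$ count those that also have $a_1\in S$. By (2) and the Chernoff bound $\mathbb P(T<qn/2)\le e^{-qn/8}$,
$$R_n(\nu_-)\ge\Delta\,\mathbb E_-N,\qquad R_n(\nu_+)\ge\frac{\Delta qn}4\Big(\mathbb P_+(N<qn/4)-e^{-qn/8}\Big).\tag{4}$$

If the two laws are supported on $\{-1,1\}$ and $\Delta\le1/2$, their relative entropy is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. The chain rule and the Bretagnolle–Huber inequality [17, Chapters 14–15], applied to the event $\{N\ge qn/4\}$, then give
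$$R_n(\nu_-)+R_n(\nu_+)\ge\frac{\Delta qn}4\Big(\tfrac12e^{-3\Delta^2\mathbb E_-N}-e^{-qn/8}\Big).\tag{5}$$

### A.3 Proof of the four statements

**Part (a).** Choose $x$, $a$ and $\pi,\pi'\in\Pi$ with $\pi(x)=a\ne\pi'(x)$. Let the state always be $x$. Identify $a_1=a$ with one arm and $a_1\ne a$ with a second arm. This embeds every bounded two-armed bandit.

By [1, Theorem 1], an algorithm with subpolynomial regret on all these bandits has $R_n/\log n\to\infty$ whenever the two means differ.

**Part (b).** Some $\Pi_a$ is infinite. Recursively choose a state on which two of its remaining members differ, and keep a label shared there by infinitely many of them. Pass to a subsequence of states on which the kept label is constant.

Taking $S=\{a\}$ or its complement, we obtain states $x_0,x_1',x_2',\dots$ with the following property. On every initial segment, $\Pi_S$ realizes the zero labeling, and also the labeling that equals $1$ only at the last state. Let $\mathcal T$ consist of these zero labelings.

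Suppose the algorithm achieves $\log n$ over $\mathcal B_1$. Apply Lemma 1 to the trivial instance with $\mathcal L_\infty$. Add the next state with mass $q=\delta'/2$, using laws on $\{-1,1\}$.

Then $R_n(\nu_-)\le C\log(n+1)$, with $C$ independent of $\Delta$. For each fixed $\Delta$, we also have $R_n(\nu_+)=O(\log n)$, because $\nu_+\in\mathcal B_1$. Hence (5) gives
$$3\Delta^2\,\mathbb E_-N\ge(1-o(1))\log n.$$
By (4), $C\ge1/(3\Delta)$. This is false for small $\Delta$.

Next suppose the algorithm achieves $r$ over $\mathcal G_1$. Apply Lemma 1 with $\mathcal L_1$, and add the next state with mass $q=\delta'/2$. Let its reward be $1-2/\varepsilon$ with probability $\varepsilon$, and $1$ otherwise. This law has mean $-1$ and lies in $\mathcal L_1$, so $\mathbb EN\le Cr(n)$.

Letting $\varepsilon\to0$ with $n$ fixed gives the same bound when the reward at the new state is always $1$. That fixed instance has regret at least $qn-Cr(n)$. Its regret is also $O(r(n))$, so $r=\Omega(n)$.

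**Part (c).** Let $\mathcal T$ be a $1$-branching family for $\Pi_a$, and let $S=\{a\}$. Now both $\nu_-$ and $\nu_+$ are extensions.

If $r$ is achieved over $\mathcal B_1$, Lemma 1 bounds the left side of (5) by $2Cr(n)$, with $q=\delta'/2$ and uniformly in $\Delta$. Taking $\Delta=n^{-1/2}$ and using $N\le n$ gives $r=\Omega(\sqrt n)$.

To prove (1), apply Lemma 1 first with $\mathcal L_p$ and $v$. Apply it again, starting from the resulting $(\nu',\delta')$, with $\mathcal L_\infty$ and $u$. We obtain a simple instance, a branching state $x$, a mass $q>0$ and a constant $C$ such that, for all $n$:

- adding $x$ with any law in $\mathcal L_p$ of mean in $[-1,1]$ gives $R_n\le Cv(n)$;
- adding $x$ with any law in $\mathcal L_\infty$ gives $R_n\le W:=C\min\{u(n),v(n)\}$.

The rate $\min\{u,v\}$ is achieved over $\mathcal B_1$, so $W\ge1$ for large $n$. If $(4W)^p>qn/4$, then $vu^{p-1}\ge(W/C)^p$ is at least a constant times $n$. So assume $(4W)^p\le qn/4$, and put
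$$\Delta=(4W)^{1-p},\qquad\varepsilon=(4W)^{-p}.$$

Under $\nu_-$, let the reward at $x$ be $-\Delta$ surely. Under $\nu_+$, let it be $2\Delta/\varepsilon-\Delta$ with probability $\varepsilon$, and $-\Delta$ otherwise. The second law has mean $\Delta$, and its $p$-th moment is at most $1+2^p\Delta^p\varepsilon^{1-p}\le5$.

By (4), $\mathbb E_-N\le W/\Delta=1/(4\varepsilon)$. Markov's inequality gives
$$\mathbb P_-(N\ge qn/4)\le\frac1{\varepsilon qn}\le\frac14 .$$
Couple the two interactions until the first outlier. They separate with probability at most $\varepsilon\,\mathbb E_-N\le1/4$. Hence $\mathbb P_+(N<qn/4)\ge1/2$. For large $n$, (4) now gives
$$Cv(n)\ge\frac{\Delta qn}{16}\ge\frac{qn}{16\,(4Cu(n))^{p-1}},$$
which proves (1).

**Part (d).** Let $\mathcal T$ be $k$-branching for every $k$, and suppose $r$ is achieved over $\mathcal B_1$. Apply Lemma 1 with $\mathcal L_\infty$ and put $q=\delta'/2$.

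Given $n$, add $2n$ branching states of mass $q/(2n)$ each. Give them deterministic rewards $\pm1$, with signs drawn independently and uniformly before play begins.

In each of the first $n$ episodes, the state is a new one that has not been seen before with probability at least $q/2$. Its sign is then independent of the action, so (2) has conditional mean $1/2$. Some choice of signs therefore gives $Cr(n)\ge R_n\ge qn/4$. ∎

## Appendix B: Tools common to both algorithms

Fix $\nu\in\mathcal G_p$ with $1<p\le2$. Let $B=\sup_z\int|y|^p\,d\nu_z$ and $D=B^{1/p}$. Every episode has conditional expected regret at most $2D$. Constants denoted by $C$ may depend on $\nu,p,\Pi,H$ and the input of the algorithm, but not on the epoch or the phase.

Let $\mathbb U$ be the law of a uniform episode, and let $\mu$ be the law of a sample state. Put $d(\pi,\pi')=\mu(\pi\ne\pi')$, and identify policies at distance zero. This makes the set of all policies a complete separable metric space.

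The trajectory under $\pi$ has density $K^H\chi_\pi$ with respect to $\mathbb U$. Therefore
$$V(\pi)=K^H\,\mathbb E_{\mathbb U}[\chi_\pi Y],\qquad|V(\pi)-V(\pi')|\le DHK^H\,d(\pi,\pi').\tag{6}$$

We also use the following consequence of the von Bahr–Esseen inequality [18]. The average $\bar Z$ of $k$ independent copies of $Z$ satisfies
$$\mathbb E|\bar Z-\mathbb EZ|^p\le8\,k^{1-p}\,\mathbb E|Z|^p.\tag{7}$$

**Lemma 2.** *If $\Pi$ has no infinite VCL tree, there is a policy $\pi^*$ with $V(\pi^*)=V^*$ and $\inf_{\pi\in\Pi}d(\pi,\pi^*)=0$.*

*Proof.* Take $\pi_j\in\Pi$ with $V(\pi_j)\to V^*$. Fix $a$ and let $g_j=\mathbf 1\{\pi_j=a\}$. Along a subsequence, $g_j$ converges weakly in $L^2(\mu)$ to some $g$ with values in $[0,1]$. Suppose that $E=\{0<g<1\}$ has positive measure.

Fix $y\in\{0,1\}^k$. By testing against product functions, we see that the indicator of $(g_j(x_1),\dots,g_j(x_k))=y$ converges weakly in $L^2(\mu^k)$ to
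$$\prod_{i=1}^kg(x_i)^{y_i}(1-g(x_i))^{1-y_i}.$$
This limit is positive on $E^k$. Now test against the subset of $E^k$ on which no $g_j$ realizes $y$. That subset must be null.

It follows that an i.i.d. sequence from $\mu(\cdot\mid E)$ almost surely has all its finite labelings realized in $\Pi_a$. These labelings form a family that is $k$-branching for every $k$, a contradiction.

So $g$ is binary almost everywhere, and $\|g_j-g\|_2^2=\int(g_j+g-2g_jg)\,d\mu\to0$. Repeating this for each $a$ gives a subsequence of $(\pi_j)$ that converges in $d$. By (6), its limit has value $V^*$. ∎

Each pair $(\mu,\mathbf 1\{\pi^*=a\})$ is therefore realizable for $\Pi_a$. Let $\hat\pi_m$ be the output of $\mathsf{Learn}$ on $m$ sample states labeled by $\pi^*$. By a union bound over actions, the two parts of Fact 1 give, respectively,
$$\mathbb P\big(d(\hat\pi_m,\pi^*)=0\big)\to1,\tag{8}$$
$$\mathbb E\,d(\hat\pi_m,\pi^*)\le C_0/m\quad\text{for some }C_0\ge1.\tag{9}$$

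**Proof of Proposition 1.** Fix a countable algebra that generates the Borel sets of $\mathcal X$. Enumerate the policies whose level sets lie in this algebra. They are $d$-dense for every $\mu$.

In epoch $\ell$, play $\lceil2^{\ell/2}\rceil$ uniform episodes. Estimate the values of the first $\ell$ policies by averaging $K^H\chi_\pi Y$, and follow the policy with the largest estimate.

By (7), the largest estimation error has expectation at most $C\ell\,2^{-\ell(1-1/p)/2}$, which tends to zero. By (6) and density, the best value among these policies has a limit of at least $V^*$. The fraction of uniform episodes also tends to zero. ∎

## Appendix C: Proof of Theorem 2 – Regret upper bound for R-Vote

Since $f\to\infty$, we have $N/\ell\to\infty$ and $M\to\infty$. Also $N\ge\ell M^5$ and $M\le\ell$. Call a sequence of events *negligible* if its probability is $e^{-\omega(\ell)}$. We show that for large $\ell$, outside a negligible event, the selected policy has value at least $V^*$.

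**Step 1: the estimates are accurate.** There are at most $\ell M^2K^M=e^{O(\ell)}$ proposals, and they are independent of the second part of the data. By Hoeffding's inequality, all empirical distances between proposals are within $1/M$ of the true ones, except with probability $e^{O(\ell)-2N/M^2}$. This is negligible. On the complementary event, every cluster has diameter at most $4/M$.

The candidates are independent of the third part. Truncation biases each value estimate by at most $BM^{1-p}$. Each estimate deviates from its mean by more than $1/M$ with probability at most $2\exp(-N/(2K^{2H}M^4))$.

Put $\eta=1/\log M$. For large $\ell$, outside a negligible event,
$$|\hat V(\pi)-V(\pi)|\le\eta/2\quad\text{for every candidate }\pi.\tag{10}$$

**Step 2: voting is exact.** By (8), we can fix $m^*$ such that $\hat\pi_{m^*}=\pi^*$ with probability at least $3/4$.

*Claim.* There is a finite set $\mathcal A$ of policies, not depending on $\ell$, with the following property. For large $\ell$ and outside a negligible event, every candidate of level at most $m^*$ lies in $\mathcal A$, and $\pi^*$ is a candidate of level $m^*$.

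Fix $m\le m^*$. Let $\Lambda(E)$ be the expected number of level-$m$ proposals from one batch that lie in $E$. This is a finite Borel measure on a complete separable metric space. So there is a compact set $\mathcal C$ with $\Lambda(\mathcal C^c)\le1/32$.

For each $\sigma\in\mathcal C$, continuity of measure gives $\rho_\sigma>0$ such that
$$\Lambda\{\pi:0<d(\pi,\sigma)<2\rho_\sigma\}\le1/32.$$
Choose a finite set $\mathcal A_m\subset\mathcal C$ such that the open balls of radius $\rho_\sigma$ around its points cover $\mathcal C$.

The $b=\ell M$ batches are independent, and each contributes $K^m$ proposals of level $m$. By Hoeffding's inequality, the following hold at level $m$ outside a negligible event:

- at most $b/16$ proposals lie outside $\mathcal C$;
- for each $\sigma\in\mathcal A_m$, at most $b/16$ proposals satisfy $0<d(\pi,\sigma)<2\rho_\sigma$;
- if $m=m^*$, at least $b/2$ proposals equal $\pi^*$.

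Take $\ell$ so large that $4/M\le\min_{\sigma\in\mathcal A_m}\rho_\sigma$. A cluster with at least $b/2$ members meets $\mathcal C$. It therefore lies in the open ball of radius $2\rho_\sigma$ around some $\sigma\in\mathcal A_m$. All but $b/16$ of its members equal $\sigma$ almost everywhere, so its plurality vote equals $\sigma$ almost everywhere.

At level $m^*$, the cluster of a copy of $\pi^*$ contains all copies of $\pi^*$, by Step 1. There are at least $b/2$ of them, so the corresponding $\sigma$ must be $\pi^*$. This proves the claim with $\mathcal A=\bigcup_{m\le m^*}\mathcal A_m$.

**Step 3: the selected policy has value at least $V^*$.** Let the algorithm select $\pi$ at level $m$. Comparing it with $\pi^*$ at level $m^*$ and using (10), we get
$$V(\pi)\ge V^*+(m-m^*-1)\eta.$$
If $m>m^*$, then $V(\pi)\ge V^*$. If $m\le m^*$, then $\pi\in\mathcal A$ and $V(\pi)\ge V^*-m^*\eta$. Since $\mathcal A$ is finite and $\eta\to0$, this also forces $V(\pi)\ge V^*$ for large $\ell$.

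**Step 4: summing the regret.** Up to time $n$ there are $O(f(n)\log n)$ uniform episodes, each costing at most $2D$. The other episodes contribute at most $C+\sum_\ell2D\,2^\ell e^{-\omega(\ell)}<\infty$. ∎

## Appendix D: Proof of Theorem 3 – Regret upper bound for R-Design

We analyze one epoch with $\ell\ge128C_0$. The earlier epochs cost a constant. For the analysis, any step interrupted by the end of the epoch may be imagined to run to completion.

### D.1 The cover

**Lemma 3.** *The cover uses $O(\ell\,2^{\ell/2})$ episodes and satisfies $\log|F|=O(\ell^3)$. With probability at least $1-\ell\,4^{-\ell}$,*
$$\max_FV\ge V^*-C\,2^{-\ell/2}.$$

*Proof.* The number of episodes is a geometric sum. The size bound follows from $|F_i|\le|F_{i-1}|\,\ell\,(1+2^iK)^\ell$.

We show by induction that, with high probability, $F_i$ contains a policy within distance $8C_02^{-i}$ of $\pi^*$. This is trivial for $i=0$.

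Suppose $\pi\in F_{i-1}$ has the required accuracy. On a fresh batch of size $2^i$, it disagrees with $\pi^*$ in at most $16C_0$ positions in expectation. By Markov's inequality, the labels given by $\pi^*$ are among those tried, except with probability $1/8$.

By (9) and Markov's inequality, $\mathsf{Learn}$ with these labels returns a policy within $8C_02^{-i}$ of $\pi^*$, again except with probability $1/8$. So all $\ell$ batches fail with probability at most $4^{-\ell}$. A union bound over $i$, together with (6), finishes the proof. ∎

### D.2 The design

Write $\langle Q,c\rangle=\sum_\pi Q(\pi)c(\pi)$. In every phase, $c$ takes values in $[0,1]$ and vanishes at some policy. Note also that $|F|e^{-L}\le4^{-\ell}$.

**Lemma 4.** *In each phase, $\langle Q,c\rangle\le3\gamma$. Conditionally on the past, with probability at least $1-4^{-\ell}$,*
$$\mathbb E_{\mathbb U}\Big[\frac{\chi_\pi(z)}{w(z)}\Big]\le14\,\frac{\gamma+c(\pi)}{\gamma}\qquad\text{for all }\pi\in F.\tag{11}$$

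*Proof.* Let $k=L/\gamma$. By the definition of $s_t$, we have $s_t(\pi)\in[0,1]$ and $\langle Q_t,s_t\rangle\le\gamma$. Expanding the update in the inequality $Q_{k+1}(\pi)\le1$ gives
$$\sum_{t=1}^k\log\Big(1+\frac{s_t(\pi)-c(\pi)}2\Big)\le\log|F|+\sum_{t=1}^k\log\Big(1+\frac{\langle Q_t,s_t-c\rangle}2\Big)\le L+\frac k2\big(\gamma-\langle Q,c\rangle\big).$$

For $|u|\le1/2$, we have $\log(1+u)\ge u-u^2$. Since $(s-c)^2\le s+c$ for $s,c\in[0,1]$, each summand on the left is at least $s_t(\pi)/4-3c(\pi)/4$. Hence
$$\frac1k\sum_{t=1}^ks_t(\pi)+2\langle Q,c\rangle\le3c(\pi)+6\gamma.\tag{12}$$
Choosing $\pi$ with $c(\pi)=0$ proves the first assertion.

Let $\bar s_t(\pi)$ be the conditional mean of $s_t(\pi)$ given the past. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp\sum_t\big(\bar s_t(\pi)/2-s_t(\pi)\big)$ is a supermartingale. Markov's inequality, a union bound and (12) show that, except with probability $|F|e^{-L}$,
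$$\frac1k\sum_t\bar s_t(\pi)\le\frac2k\sum_ts_t(\pi)+2\gamma\le6c(\pi)+14\gamma\qquad\text{for all }\pi\in F.$$

By convexity of $u\mapsto1/(\gamma+u)$, the left side is at least $\mathbb E_{\mathbb U}\big[\gamma\chi_\pi/(\gamma+Q[z])\big]$. Finally, $w(z)\ge\gamma+Q[z]$, because $\gamma\le1/2$ and $K\ge2$. This gives (11). ∎

### D.3 The estimates

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Conditionally on any design satisfying (11), with probability at least $1-4^{-\ell}$,*
$$|\hat V(\pi)-V(\pi)|\le\frac{\gamma+c(\pi)}{16}+C_1A^{1-p}\qquad\text{for all }\pi\in F.\tag{13}$$

*Proof.* In the play step the episodes are i.i.d., and the trajectory has density $w$ with respect to $\mathbb U$. So $Z=K^H\chi_\pi Y/w$ has mean $V(\pi)$, by (6). Since $0<p-1\le1$, Jensen's inequality and (11) give
$$\mathbb E|Z|^p\le BK^{Hp}\,\mathbb E_{\mathbb U}\big[(\chi_\pi/w)^{p-1}\big]\le C\Big(\frac{\gamma+c(\pi)}\gamma\Big)^{p-1}.$$

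Each block has $A/\gamma$ episodes. By (7) and Markov's inequality, its average is within
$$C\Big(\frac{\gamma+c(\pi)}A\Big)^{1-1/p}$$
of $V(\pi)$ with probability at least $3/4$.

By Hoeffding's inequality, the median of the $9L$ averages has the same accuracy, except with probability $e^{-9L/8}\le e^{-L}$. Take a union bound over $F$. Young's inequality with exponents $p/(p-1)$ and $p$ then gives (13). ∎

### D.4 The regret

Let $\Gamma(\pi)=\max_FV-V(\pi)\in[0,2D]$. Put $u_j=2^{-j}+A^{1-p}$ and $C_2=\max\{2D,6C_1\}$.

*Claim.* If (13) holds in all phases before $j$, then
$$|G_j(\pi)-\Gamma(\pi)|\le\Gamma(\pi)/2+C_2u_j\qquad\text{for all }\pi\in F.\tag{14}$$

This is true for $j=1$, since $G_1=0$ and $u_1\ge1/2$. Assume it for $j$, so that $c\le2\Gamma+C_2u_j$. Then (13) gives
$$|\hat V(\pi)-V(\pi)|\le\Gamma(\pi)/8+\xi,\qquad\text{where }\xi=(C_2/16+C_1)u_j.$$
In particular, $|\max_F\hat V-\max_FV|\le\xi$. Hence $|G_{j+1}-\Gamma|\le\Gamma/8+2\xi$. Since $2\xi\le C_2u_j/2\le C_2u_{j+1}$, the claim follows.

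Consider the cases $G_j(\pi)\le1$ and $G_j(\pi)>1$ separately. In both, (14) and $\Gamma\le2D$ give
$$\Gamma(\pi)\le(2+2D)\,c(\pi)+2C_2u_j.$$
By Lemma 4, $\langle Q,\Gamma\rangle\le Cu_j$. Therefore, if the cover and all earlier phases have succeeded, each play episode of phase $j$ has conditional expected regret at most
$$C\big(2^{-j}+A^{1-p}+2^{-\ell/2}\big).\tag{15}$$

At most $\ell$ phases begin in the epoch. Recall that $L=O(\ell^3)$ and $A\ge2^{\ell/2}$. The regret of the epoch has four sources.

- **Failures.** The events in Lemmas 3–5 fail with total probability at most $3\ell\,4^{-\ell}$. This costs $O(1)$.
- **The cover.** It uses $O(\ell A)$ episodes.
- **The design steps.** They occupy at most a fraction $1/A$ of each completed phase. Each design step is twice as long as the previous one, and the first has length $2L$. In total they use $O(L+2^\ell/A)=O(L+A)$ episodes.
- **The play steps.** Phase $j$ has at most $9LA2^j$ play episodes, and the epoch has $2^\ell$ episodes in all. By (15), they cost $O(\ell LA+2^\ell A^{1-p})$.

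Each of these bounds is a sum of nonnegative bounds for individual episodes, so it also holds for any initial part of the epoch. Thus epoch $\ell$ contributes at most
$$C\big(\ell^42^{\alpha\ell}+2^{\ell(1-\alpha(p-1))}\big).$$
Both $\alpha$ and $1-\alpha(p-1)$ are positive. Summing over $\ell\le\log_2n$ proves the theorem. ∎
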